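# Optimal Tail Exponents for Quantiles and Quantile Bandits under Increasing Hazard Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang and Ong (2021) bound the tails of the empirical $\tau$-quantile for rewards with non-decreasing hazard rate, and apply these bounds to fixed-budget bandits. We determine how far the tail exponents can be improved when any estimator is allowed. Our benchmark is Bahadur's bound, which limits the exponent at each distribution and threshold. For every $\tau\le\tau_*\approx0.8336$, the largest fraction of this bound that one estimator can attain everywhere is exactly
$$\frac{t}{\tau(1+t)},\qquad t=\log\frac1{1-\tau}.$$
We attain it with a capped maximum likelihood estimator, for which we prove a finite-sample inequality. For larger $\tau$, the fraction lies between $0.7701$ and the same expression. The fraction attained by the empirical quantile never exceeds $0.61$, and vanishes as $\tau\to0$ or $\tau\to1$. The same optimal constant governs every fixed elimination schedule for identifying the $m$ best arms.

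## 1. Introduction

A quantile bandit policy ranks arms by estimates of their $\tau$-quantiles. Its probability of error is therefore controlled by the tails of an estimator. Zhang and Ong (2021) assume that rewards have non-decreasing hazard rate (IHR), and derive exponential bounds for a single order statistic. They leave open both lower bounds and the benefit of combining several order statistics.

In their work, IHR enters the analysis but plays no part in the estimator. We ask what an estimator can gain by using it. We measure an estimator by its *efficiency*, the worst ratio of its tail exponent to Bahadur's bound for the IHR class (Definition 1). Table 1 shows the answer.

| $\tau$ | 0.05 | 0.25 | 0.5 | 0.8 | 0.99 |
|---|---|---|---|---|---|
| Empirical quantile, at most | 0.050 | 0.250 | 0.500 | 0.403 | 0.047 |
| Best estimator | 0.976 | 0.894 | 0.819 | 0.771 | 0.770 to 0.830 |

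*Table 1. Efficiency of quantile estimators.*

A toy example explains the constant. Suppose a fraction $q$ of the sample lies near $0$ and the rest lies just above $1$. For large $M$, two IHR distributions could have produced this sample.

- One has hazard $e^{-M}$ on $[0,1]$, so its quantile exceeds $1$. It produces the sample with exponent about $qM$. Its Bahadur bound for an estimate below $1$ is about $\tau M$.
- The other is exponential with rate $M$, so its quantile is near $0$. It produces the sample with exponent about $(1-q)M$. Its Bahadur bound for an estimate above $1$ is about $\tau M/t$.

The estimate must fall on one side of $1$. Taking $q=t/(1+t)$ makes both ratios equal to $t/(\tau(1+t))$. Most of our work goes into proving that, for $\tau\le\tau_*$, nothing worse can happen.

Our **contributions** are: **(i)** a two-sided concentration inequality for a new estimator, with leading exponent within a factor $1.3$ of Bahadur's bound at every IHR distribution, level and threshold; **(ii)** a lower bound for all estimators, which matches this inequality exactly for $\tau\le\tau_*$; **(iii)** a trade-off showing that optimal left tails exclude any positive efficiency on the right; **(iv)** matching results for elimination policies that identify $m\ge1$ arms.

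## 2. Concentration Inequalities

We first define the benchmark, then evaluate the order statistic, and then optimise over all estimators. Proofs are in Appendix A.

### 2.1 Problem Setting

**Assumption 1 (IHR).** Rewards have a distribution $F$ on $[0,\infty)$ whose hazard rate $h$ is finite, right-continuous and non-decreasing, with $L:=h(0)>0$.

Let $\mathcal H$ denote this class, which is the one used by Zhang and Ong. Write $\Lambda_F(x)=\int_0^xh$ and $\bar F=e^{-\Lambda_F}$. Fix $\tau\in(0,1)$ and put $t=-\log(1-\tau)$. The quantile $Q(F)$ is the solution of $\Lambda_F(x)=t$.

We write $\mathrm{kl}$ for the Bernoulli relative entropy and $\psi(z)=z-1-\log z$. For $x>0$, define
$$I^l_F(x)=\inf_{G\in\mathcal H:\,Q(G)<x}\mathrm{KL}(G\|F),\qquad I^r_F(x)=\inf_{G\in\mathcal H:\,Q(G)>x}\mathrm{KL}(G\|F).$$

The next bound is classical (Bahadur, 1960; Bahadur, Gupta and Zabell, 1980).

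**Proposition 1 (Bahadur's bound).** Let $T_n$ be an estimator based on $n$ i.i.d. samples that is consistent for $Q$ on $\mathcal H$. For all $F\in\mathcal H$ and $x>0$,
$$\mathbb P_F(T_n<x)\ge e^{-nI^l_F(x)-o(n)},\qquad \mathbb P_F(T_n>x)\ge e^{-nI^r_F(x)-o(n)}.$$

**Definition 1 (Efficiency).** An estimator is *$(\alpha,\beta)$-efficient* if, for all $F\in\mathcal H$ and $x>0$,
$$\mathbb P_F(T_n<x)\le e^{-n\alpha I^l_F(x)+o(n)},\qquad \mathbb P_F(T_n>x)\le e^{-n\beta I^r_F(x)+o(n)}.$$
The $o(n)$ terms may depend on $F$ and $x$. Its *efficiency* is the largest $\eta$ for which it is $(\eta,\eta)$-efficient. We write $\eta^\star(\tau)$ for the supremum over all estimators.

### 2.2 Order Statistics

Let $\hat Q_n$ be the $\lfloor n(1-\tau)\rfloor$-th largest observation. By Cramér's theorem for binomials, its exponent for deviating past $x$ is exactly $\mathrm{kl}(\tau,F(x))$. No sharper analysis of $\hat Q_n$ can exceed this value.

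**Proposition 2 (Efficiency of the order statistic).** Let $F\in\mathcal H$ and $s=\Lambda_F(x)$.

(a) If $s\ge t$, then $\mathrm{kl}(\tau,F(x))\le I^r_F(x)\le\tau\psi(s/t)$. The upper bound is an equality for exponential $F$.

(b) If $s\le t$, then $\mathrm{kl}(\tau,F(x))\le I^l_F(x)\le\psi(s/t)$. The upper bound is an equality for exponential $F$ when $t\le1$.

(c) The efficiency of $\hat Q_n$ lies between $(1-\tau)t$ and $\min\{\tau,(1-\tau)t/\tau\}$. The latter is at most $0.61$.

Thus a consistent estimator can multiply the exponent of $\hat Q_n$ by at most $1/((1-\tau)t)$. The estimator below achieves gains of this order.

### 2.3 Quantiles

Let $Z_1<\dots<Z_n$ be the sample in increasing order, and let $\#[a,c)$ count the observations in $[a,c)$.

We start from the maximum likelihood hazard $\hat h$ of Grenander (1956) and Marshall and Proschan (1965). Put $D_i=(n-i)(Z_{i+1}-Z_i)$. Take the least concave majorant of the points $(j,D_1+\dots+D_j)$, $0\le j<n$, and let $\hat D_i$ be its slope on $[i-1,i]$. Then
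$$\hat h=0\text{ on }[0,Z_1),\qquad \hat h=1/\hat D_i\text{ on }[Z_i,Z_{i+1}),\qquad \hat h=\infty\text{ on }[Z_n,\infty).$$

For a *cap* $\lambda\in(0,\infty)$, let $G_\lambda$ be the distribution with hazard $g_\lambda=\hat h\wedge\lambda$. A *piece* is a maximal interval on which $g_\lambda$ is constant and positive. The pieces partition $[Z_1,\infty)$, and only the last is unbounded.

Define
$$\chi(d)=(1-e^{-d})(1+1/d),\qquad \kappa=\max_{0<d\le t}\chi(d).$$
Since $d^2\chi'(d)=e^{-d}(1+d+d^2)-1$, the function $\chi$ increases from $1$ until the positive root $d_*\approx1.7933$ of $e^d=1+d+d^2$, and then decreases. We have $\chi(d_*)\approx1.2984$. Set $\tau_*=1-e^{-d_*}\approx0.8336$.

**Definition 2 (Capped estimator).** A cap $\lambda$ is *admissible* if
$$nG_\lambda[a,c)\le\kappa\,\#[a,c)\tag{1}$$
for the left endpoint $a$ of every piece and every $c>a$. The estimator is
$$\tilde Q_n=\inf\{Q(G_\lambda):\lambda\text{ is admissible}\}.$$

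All sufficiently small caps are admissible. The estimator depends only on the sample and $\tau$.

**Theorem 1 (Two-sided concentration).** Let $F\in\mathcal H$, $n\ge4$, $x>0$ and $U\ge L$. Put $R_n=11\sqrt n\log(nU/L)$. Then
$$\mathbb P_F\big(\tilde Q_n<x-t/U\big)\le\exp\big(-(n-3)I^l_F(x)/\kappa+R_n\big).$$
If also $U\ge h(x)$, then
$$\mathbb P_F\big(\tilde Q_n>x\big)\le\exp\big(-(n-3)I^r_F(x)/\kappa+R_n\big).$$

The parameter $U$ appears only in the analysis, and the density need not be smooth. Because of $R_n$, the theorem is informative when the relevant exponent is large compared with $n^{-1/2}\log n$. It does not replace order statistic bounds for deviations of size $n^{-1/2}$.

**Theorem 2 (Lower bound for all estimators).** If an estimator is $(\alpha,\beta)$-efficient with $\alpha,\beta>0$, then
$$\alpha(1-e^{-d})+\beta\tau/d\le1\qquad\text{for every }d\ge t.$$

Letting $d$ grow shows that $\alpha=1$ is incompatible with every $\beta>0$. Taking $d=t$ gives the upper half of our main result.

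**Theorem 3 (Optimal efficiency).** For every $\tau$, the estimator $\tilde Q_n$ has efficiency at least $1/\kappa>0.7701$, and $\eta^\star(\tau)\le1/\chi(t)<1$. In particular,
$$\eta^\star(\tau)=\frac{t}{\tau(1+t)}\qquad\text{for all }\tau\le\tau_*.$$

The exact range contains every level below the median, and both levels in the experiments of Zhang and Ong. The hard distributions in Theorem 2 have smooth densities, so their differentiability assumption does not remove the obstruction. Nor does knowledge of $L$, since the construction can be rescaled.

**Comparison to related work:** Boucheron and Thomas (2012), Zhang and Ong (2021), and Howard and Ramdas (2022) study concentration of order statistics. Proposition 2 limits what any such bound for the empirical quantile can deliver. Wang (1986) showed, under restrictions on $F$, that the empirical distribution is asymptotically minimax in the IHR class at the $n^{-1/2}$ scale. Wang and Gao (2026) use monotone hazards for instance-optimal location estimation, a different problem.

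The closest work is Kester and Kallenberg (1986). They proved that maximum likelihood attains Bahadur's bound in convex exponential families, and that in general no estimator attains it without convexity. We know of no earlier determination of the best attainable fraction for IHR quantiles.

## 3. Roadmap for Concentration Proofs

Theorem 2 follows from a precise form of the toy example.

**Proposition 3 (A hard pair).** Suppose $\alpha,\beta>0$, $d\ge t$ and $\alpha(1-e^{-d})+\beta\tau/d>1$. There are $F_1,F_2\in\mathcal H$ with smooth densities, a distribution $P$, and thresholds $Q(F_2)<x'<x<Q(F_1)$ such that
$$\mathrm{KL}(P\|F_1)<\alpha I^l_{F_1}(x),\qquad \mathrm{KL}(P\|F_2)<\beta I^r_{F_2}(x').$$

For Theorem 1, let $Y(v)$ be the number of observations at least $v$. For $\rho\ge0$, the log-likelihood ratio of the hazard $\rho h$ against $h$ is
$$\ell(\rho)=\sum_{i=1}^n\log\rho(Z_i)+\int_0^\infty(1-\rho)hY.$$
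We show that a deviation of $\tilde Q_n$ forces $\ell(\rho)\ge nI/\kappa$ for some $\rho$ of controlled variation, where $I$ is the corresponding Bahadur bound. The first lemma compares the fitted distribution with the sample.

**Lemma 1 (One piece).** Consider a piece $[a,b)$ of $g_\lambda$ with height $\mu$, and put $y=Y(a)$.

(a) For finite $c\in(a,b]$, we have $\mu\int_a^cY\le\#[a,c)$. Equality holds at $c=b$ if $b<\infty$.

(b) We have $n\bar G_\lambda(a)\le y$.

(c) For finite $c\in(a,b]$ and $v=\mu(c-a)$,
$$nG_\lambda[a,c)\le y(1-e^{-v})\le\chi(v)\,\#[a,c).$$

(d) If $a\le c<c'\le b<\infty$, then
$$nG_\lambda[c,c')\le\chi\big(\mu(c'-c)\big)\,\mu\int_c^bY.$$

By (c), every cap is admissible when $\tau\ge\tau_*$. In that case $\tilde Q_n$ is the ordinary maximum likelihood quantile. For smaller $\tau$, the cap protects the left tail by raising the estimate. The next lemma shows that the right tail can afford this increase.

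**Lemma 2 (An inadmissible cap).** Suppose $\lambda$ is not admissible, its last piece starts at $a<x$, and $\int_0^xg_\lambda<t$. There is $b>x$ with $Y(b)>0$ such that, for all $c\in[a,b)$,
$$\sum_{Z_i\in[c,b)}\frac1{Y(Z_i)}\le\lambda(b-c),\qquad nG_\lambda[c,x)\le\kappa\lambda Y(b)(b-c).$$

The last lemma is the only probabilistic step.

**Lemma 3 (Uniform likelihood ratio bound).** Let $n\ge4$, $V\ge\log n$ and $I\ge0$. Outside an event of probability at most $\exp(-(n-3)I+11\sqrt nV)$, we have $\ell(\rho)<nI$ for every $\rho\ge0$ such that $\log(\rho\vee n^{-1})$ has total variation at most $5V$.

**Remark 1 (Sources of the technique).** Changing measure to a distribution outside the model is the mechanism behind the non-existence results of Kester and Kallenberg. For log-concave maximum likelihood, relative entropy is bounded by the average log-likelihood ratio with constant one (a consequence of Dümbgen, Samworth and Schuhmacher, 2011). Lemma 3 uses Rényi's representation, as do Boucheron and Thomas. The new ingredients are the hard pair, the sharp factor $\chi$, and the cap with Lemma 2.

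## 4. Quantile Bandits Policies

There are $K$ independent arms $\nu=(F_1,\dots,F_K)\in\mathcal H^K$, with a unique set $\mathcal S^*_m$ of $m<K$ arms having the highest quantiles. Let $e_N$ be the probability that a policy with budget $N$ returns a different set.

An *elimination schedule* consists of integers $K=K_1>\dots>K_{J+1}=m$ and sample sizes $n_1\le\dots\le n_J$ that respect the budget, with $n_p/N\to w_p>0$. Given an estimator $T$, phase $p$ runs as follows.

1. Sample each active arm until it has $n_p$ observations.
2. Apply $T$ to the observations of each active arm.
3. Keep the $K_{p+1}$ arms with the largest estimates.

With $T=\hat Q$, this covers uniform sampling, Batch Elimination (Tran-Thanh and Yu, 2014), the Q-SR policy of Zhang and Ong for every $m$, and their Q-SAR policy for $m=1$.

### 4.1 Theoretical Analysis

Define
$$\Gamma(\nu)=\min_{p,a,B}\ w_p\inf_{x>0}\Big\{I^l_{F_a}(x)+\sum_{i\in B}I^r_{F_i}(x)\Big\},\tag{2}$$
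where $1\le p\le J$, $a\in\mathcal S^*_m$, and $B$ is a set of $K_{p+1}$ arms not containing $a$.

**Theorem 4 (Probability of error).** Fix any elimination schedule.

(a) With any consistent estimator, $e_N\ge\exp(-N\Gamma(\nu)-o(N))$ on every instance.

(b) With an $(\eta,\eta)$-efficient estimator, $e_N\le\exp(-N\eta\Gamma(\nu)+o(N))$ on every instance. In particular, $\tilde Q$ gives $\eta=1/\kappa$.

(c) For every estimator and every $\eta>1/\chi(t)$, some instance has $\liminf_N-\frac1N\log e_N<\eta\Gamma(\nu)$.

For $\tau\le\tau_*$, the largest fraction of $\Gamma$ attainable on all instances is therefore exactly $t/(\tau(1+t))$. It does not depend on $K$, $m$ or the schedule.

*Sketch of proof.* An optimal arm is lost in phase $p$ when $K_{p+1}$ other estimates exceed its own. Separating these estimates by a threshold gives (a) and (b). For (c), we place the hard pair on one arm and make the other arms nearly deterministic. Appendix B gives the details.

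**Comparison to related work:** Barrier, Garivier and Stoltz (2023) analyse the Successive Rejects policy of Audibert, Bubeck and Munos (2010) through analogues of $I^l$ and $I^r$ for means. Our proof of (b) follows their grid argument. Khair and Komiyama (2026) compute exact rejection exponents for Gaussian arms, and Nikolakakis et al. (2021) give quantile lower bounds at fixed confidence. Degenne (2023) and Goldberger (2026) prove losses caused by not knowing the best allocation. The loss in (c) has a different source, since the benchmark uses the same schedule as the policy.

## 5. Illustrative Example

Let $F$ be exponential and let $x$ approach $Q(F)$ from the relevant side. Since $\mathrm{kl}(\tau,1-e^{-s})\sim(1-\tau)(s-t)^2/(2\tau)$, Proposition 2 gives
$$\frac{I^l_F(x)}{\mathrm{kl}(\tau,F(x))}\to\frac{\tau}{(1-\tau)t^2}\quad(t\le1),\qquad \frac{I^r_F(x)}{\mathrm{kl}(\tau,F(x))}\to\frac{\tau^2}{(1-\tau)t^2}.$$
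For small fixed deviations, replacing $\hat Q$ by $\tilde Q$ thus multiplies the left exponent by more than $19$ at $\tau=0.05$. It multiplies the right exponent by more than $16$ at $\tau=0.999$.

These gains occur in bandits too. Take $K=2$ and $m=1$. Let one arm be $F$, and let the other be sharply concentrated in $(x-\delta,x)$, where $x<Q(F)$. Q-SAR has error exponent at most $\frac12\mathrm{kl}(\tau,F(x-\delta))$. With $\tilde Q$, Theorem 4(b) gives at least $I^l_F(x)/(2\kappa)$.

## 6. Conclusion and Discussion

Using IHR in the estimator can improve tail exponents by a factor of order $1/((1-\tau)t)$, and by no more. For $\tau\le\tau_*$ we found the exact best efficiency, both for estimation and for every elimination schedule.

For $\tau>\tau_*$, our two bounds on $\eta^\star(\tau)$ do not meet. Theorem 4 also does not cover adaptive allocations, or the accept step that Q-SAR uses when $m>1$.

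## Appendix A. Concentration Inequality Proofs

### A.1 Standard facts

**Relative entropy.** Put $\phi(g,h)=g\psi(h/g)=g\log(g/h)-g+h$, with $\phi(0,h)=h$. If $G,F\in\mathcal H$ have hazards $g,h$, then
$$\mathrm{KL}(G\|F)=\int_0^\infty\bar G\,\phi(g,h).\tag{3}$$
This follows by integrating by parts for the laws censored at a finite point, and letting that point increase. For any event $A$, data processing gives
$$\mathrm{KL}(G\|F)\ge\mathrm{kl}(G(A),F(A))\ge G(A)\log\frac1{F(A)}-\log2.\tag{4}$$

**Convexity.** For $G\in\mathcal H$, the function $\Lambda_G$ is convex and vanishes at $0$. Hence $\Lambda_G(v)/v$ is non-decreasing.

**Change of measure.** Suppose $\mathrm{KL}(P\|F)<\infty$. Let $A_n$ depend on $n$ samples, and possibly on independent randomness. Along any sequence with $\mathbb P_P(A_n)\ge1/2$,
$$\mathbb P_F(A_n)\ge e^{-n\mathrm{KL}(P\|F)-o(n)}.\tag{5}$$
To see this, intersect $A_n$ with the event that the log-likelihood ratio is at most $n(\mathrm{KL}(P\|F)+\epsilon)$. By the law of large numbers, that event has $P$-probability tending to one. Proposition 1 follows by taking $P\in\mathcal H$ with quantile beyond $x$.

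**Level sets.** Suppose one finite measure on $[a,b)$ is at most another on every segment $[a,c)$. Integrating over level sets gives the same inequality for integrals of non-negative non-increasing functions. The analogous statement holds for segments $[c,b)$ and non-decreasing functions.

### A.2 Proof of Proposition 2

The lower bounds in (a) and (b) follow from (4).

For the upper bound in (a), use hazard $\theta h$ on $[0,x)$ and $h$ afterwards, with $\theta<t/s$. By (3), its divergence from $F$ is $(1-e^{-\theta s})\psi(1/\theta)$. For (b), use hazard $\theta h$ everywhere with $\theta>t/s$, which has divergence $\psi(1/\theta)$. In each case let $\theta\to t/s$.

For the equalities, scale $F$ to have rate one, so that $x=s$.

Suppose $Q(G)>s\ge t$. Put $u=\Lambda_G(s)<t$ and $\pi=1-e^{-u}$. Convexity gives $\int_0^s\bar G\ge\pi s/u\ge\pi$. By (3) and the log-sum inequality,
$$\mathrm{KL}(G\|F)\ge\phi\Big(\pi,\int_0^s\bar G\Big)\ge\frac{1-e^{-u}}u\,\phi(u,s)\ge\tau\psi(s/t).$$
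The last step holds because both factors decrease in $u$ on $(0,t]$.

Suppose instead $Q(G)<s\le t\wedge1$, and let $\mu$ be the mean of $G$. Jensen's inequality gives $\Lambda_G(\mu)\le\mathbb E_G\Lambda_G=1$. If $\mu>s$, convexity also gives $\Lambda_G(\mu)\ge\mu t/s$. In either case $\mu\le s/(t\wedge1)\le1$. The log-sum inequality now yields
$$\mathrm{KL}(G\|F)\ge\psi(\mu)\ge\psi\big(s/(t\wedge1)\big).\tag{6}$$

For (c), compare $\mathrm{kl}(\tau,1-e^{-s})$ with $te^{-t}\psi(s/t)$. Both vanish at $s=t$. Their derivatives have the sign of $s-t$, and the ratio of the first derivative to the second is
$$\frac{(e^s-e^t)/(s-t)}{(e^s-1)/s}\ge1,$$
by convexity of the exponential. So the first function dominates the second, and the efficiency is at least $(1-\tau)t$.

For exponential $F$, letting $s\to\infty$ in (a) gives the upper bound $(1-\tau)t/\tau$. Letting $s\to0$ in (6) gives the upper bound $\tau$. Finally, $(1-\tau)t/\tau=t/(e^t-1)$ is decreasing, and is below $0.61$ at $\tau=0.61$. ∎

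### A.3 Proofs of Proposition 3 and Theorem 2

Put $x=t/d\le1$. By hypothesis, we can choose $q\in(0,1)$, $\delta\in(0,1/2)$ and $x'\in(0,x)$ such that
$$q<\alpha(1-e^{-d}),\qquad 1-q+2\delta<\beta\tau x'/t.$$
Let $P=q\,\mathrm{Unif}[0,\delta]+(1-q)\,\mathrm{Unif}[1+\delta,1+2\delta]$. Let $F_1$ have a smooth non-decreasing hazard equal to $e^{-M}$ on $[0,1]$ and to $1$ on $[1+\delta,\infty)$. Let $F_2$ be exponential with rate $M$. For large $M$, we have $Q(F_2)<x'<x<Q(F_1)$.

The density of $P$ is at most $1/\delta$. The density of $F_1$ is at least $e^{-M-1}$ on the first interval and at least $e^{-2}$ on the second. The mean of $P$ is at most $1-q+2\delta$. Hence, as $M\to\infty$,
$$\mathrm{KL}(P\|F_1)\le qM+O(1),\qquad \mathrm{KL}(P\|F_2)\le(1-q+2\delta)M+O(1).$$

If $G\in\mathcal H$ has $Q(G)<x$, convexity gives $\Lambda_G(1)\ge t/x=d$. Since $F_1(1)\le e^{-M}$, inequality (4) gives
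$$I^l_{F_1}(x)\ge(1-e^{-d})M-\log2.$$
Proposition 2(a) gives $I^r_{F_2}(x')=\tau\psi(Mx'/t)\sim M\tau x'/t$. Taking $M$ large proves Proposition 3.

The events $\{T_n<x\}$ and $\{T_n>x'\}$ cover all outcomes. One of them therefore has $P$-probability at least $1/2$ for infinitely many $n$. Applying (5) with $F_1$ in the first case, or $F_2$ in the second, contradicts $(\alpha,\beta)$-efficiency. ∎

### A.4 Proof of Lemma 1

(a) A bounded piece $[Z_j,Z_k)$ corresponds to a linear segment of the majorant. So $\mu(D_j+\dots+D_i)\le i-j+1$ for $j\le i<k$, with equality at $i=k-1$. Since $D_i=\int_{Z_i}^{Z_{i+1}}Y$, this proves (a) for bounded pieces. On the last piece $\lambda\le\hat h$, so we sum the same inequalities over the constant intervals of $\hat h$, using $Y=0$ beyond $Z_n$.

(b) Put $A(c)=\mu\int_a^cY$. By (a), almost everywhere
$$A'(c)=\mu\big(y-\#[a,c)\big)\le\mu\big(y-A(c)\big).$$
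It follows that
$$y-A(c)\ge ye^{-\mu(c-a)}.\tag{7}$$
For a bounded piece, $y-A(b)=Y(b)$, so $Y(b)\ge Y(a)e^{-\mu(b-a)}$. Statement (b) is an equality at $a=Z_1$, and follows for later pieces by induction.

(c) The first inequality follows from (b). Since $Y$ is non-increasing, (a) gives $\#[a,c)\ge v(y-\#[a,c))$. Thus $\#[a,c)\ge yv/(1+v)$, which is the second inequality.

(d) Put $W=A(b)-A(c)$, $v=\mu(b-c)$ and $v'=\mu(c'-c)\le v$. We have $W\ge vY(b)$ and $W+Y(b)=y-A(c)$. By (7) and (b),
$$W(1+1/v')\ge W(1+1/v)\ge y-A(c)\ge n\bar G_\lambda(c).$$
Multiplying by $1-e^{-v'}$ proves (d). ∎

### A.5 Proof of Lemma 2

We first show that
$$\chi(t)-1+e^{-u}\ge\tau/u\qquad\text{if }t\le d_*\text{ and }u\ge t.\tag{8}$$
The function $u\mapsto1-e^{-u}+\tau/u$ equals $\chi(t)$ at $u=t$ and tends to $1$ at infinity. At a critical point, $e^{-u}=\tau/u^2$, so its value there is $1+\tau(u^{-1}-u^{-2})\le1+\tau/4$. On the other hand,
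$$\frac1\tau=\frac12+\frac12\coth\frac t2\le\frac12+\frac1t+\frac t{12}\le\frac34+\frac1t,$$
which gives $\chi(t)\ge1+\tau/4$. This proves (8).

Every piece before $a$ has integrated hazard at most $t$. By Lemma 1(c), inequality (1) holds within each such piece. If it also held within the last piece, summing over pieces would make $\lambda$ admissible. So, with $y=Y(a)$, some $c>a$ satisfies
$$y\big(1-e^{-\lambda(c-a)}\big)>\kappa\,\#[a,c).\tag{9}$$
Lemma 1(c) shows that every such $c$ has $\chi(\lambda(c-a))>\kappa$. Therefore $\lambda(c-a)>t$, $t<d_*$ and $\kappa=\chi(t)$.

Let $b$ be the infimum of the points satisfying (9), and put $u=\lambda(b-a)$. Then $u\ge t>\lambda(x-a)$, so $b>x$. The count $\#[a,c)$ is non-decreasing and left-continuous in $c$, so the two sides of (9) are equal at $b$. Writing $v=\lambda(c-a)$, we obtain
$$\kappa Y(c)\le y(\kappa-1+e^{-v})\quad(a\le c\le b),\qquad \kappa Y(b)=y(\kappa-1+e^{-u})>0.$$
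The first claim follows, because
$$\sum_{Z_i\in[c,b)}\frac1{Y(Z_i)}=\sum_{j=Y(b)+1}^{Y(c)}\frac1j\le\log\frac{\kappa-1+e^{-v}}{\kappa-1+e^{-u}}\le u-v.$$

The second claim is trivial for $c\ge x$. For $c<x$, Lemma 1(b), convexity of $e^{-v}$, and (8) give
$$nG_\lambda[c,x)\le y(e^{-v}-e^{-t})\le y\tau\Big(1-\frac vt\Big)\le\frac{y\tau}u(u-v)\le\kappa Y(b)(u-v).\qquad∎$$

### A.6 Proof of Lemma 3

Put $Z_0=0$. By Rényi's representation, the variables
$$E_i=\int_{Z_{i-1}}^{Z_i}hY=(n-i+1)\big(\Lambda_F(Z_i)-\Lambda_F(Z_{i-1})\big)$$
are independent standard exponentials. Let $k=\lceil\sqrt n\rceil$. Split the indices into at most $k$ consecutive groups of sizes $k_j\le k$. Let $\bar E_j$ be the group averages, and put $S=\sum_jk_j\psi(\bar E_j)$.

Chernoff's bound gives $\mathbb P(k_j\psi(\bar E_j)\ge\gamma)\le2e^{-\gamma}$. Integrating this tail and using independence,
$$\mathbb Ee^{(1-1/n)S}\le(2n)^k.\tag{10}$$

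Let $\rho'=\rho\vee n^{-1}$. Since $z\le2\psi(z)+2\log2$,
$$\ell(\rho)\le\ell(\rho')+\frac1n\sum_iE_i\le\ell(\rho')+\frac{2S}n+2\log2.$$

Each group corresponds to the union of its intervals $(Z_{i-1},Z_i]$. On that union, let $\rho_j$ be the infimum of $\rho'$ and $o_j$ the oscillation of $\log\rho'$. The group contributes to $\ell(\rho')$ at most
$$k_j\big(\log\rho_j+(1-\rho_j)\bar E_j\big)+ko_j\le k_j\psi(\bar E_j)+ko_j.$$
As $\sum_jo_j\le5V$, every permitted $\rho$ satisfies
$$\ell(\rho)\le(1+2/n)S+5kV+2\log2.$$

Apply Markov's inequality with (10), and use $n(n-1)/(n+2)\ge n-3$. The right side reaches $nI$ with probability at most
$$\exp\big(-(n-3)I+5kV+2\log2+k\log(2n)\big).$$
For $n\ge4$, we have $k\le1.5\sqrt n$, $\log(2n)\le1.5V$ and $2\log2\le0.5\sqrt nV$. The last three terms therefore sum to less than $11\sqrt nV$. ∎

### A.7 Proof of Theorem 1

Put $V=\log(nU/L)$. On each deviation event we construct a $\rho$ that is permitted in Lemma 3 and for which $\kappa\ell(\rho)/n$ is at least the relevant Bahadur bound. Lemma 3 then gives the theorem.

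**Left tail.** Suppose $\tilde Q_n<x-t/U$. Some admissible $\lambda$ has $Q(G_\lambda)<x-t/U$.

Lowering a cap preserves admissibility. Indeed, each remaining left endpoint $a$ was already a left endpoint, $\bar G_\lambda(a)$ is unchanged, and $G_\lambda[a,c)$ does not increase. Lowering the cap to $U$ either leaves the quantile unchanged, or leaves hazard $U$ beyond the old quantile. It thus raises the quantile by at most $t/U$. We may therefore assume that $\lambda\le U$ is admissible and $Q(G_\lambda)<x$.

Write $g=g_\lambda$, and put $z=(h/g)\wedge1$, with $z=1$ where $g=0$. The hazard $g\vee h$ defines a member of $\mathcal H$ whose quantile is below $x$ and whose survival function is at most $\bar G_\lambda$. On each piece, $\psi(z)$ is non-increasing. By (3) and (1),
$$nI^l_F(x)\le n\int\psi(z)\,dG_\lambda\le\kappa\sum_i\psi(z(Z_i)).$$

Take $\rho=1/z$. Since $1-z$ is non-negative and non-increasing on each piece, Lemma 1(a) gives
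$$\ell(\rho)=-\sum_i\log z(Z_i)-\int(1-z)gY\ge\sum_i\psi(z(Z_i)).$$
Finally, $\log\rho=\big(\log(g\vee L)-\log(h\wedge U)\big)_+$ has variation at most $2V$.

**Right tail.** Suppose $\tilde Q_n>x$.

*Step 1: choose a cap.* If $\int_0^x\hat h<t$, take $\lambda$ larger than every finite value of $\hat h$. Then $\int_0^xg_\lambda<t$, and the last piece starts at $Z_n\ge x$.

Otherwise, pick $x'\in(x,\tilde Q_n)$. Then $\int_0^{x'}\hat h>t$, so by continuity some $\lambda$ has $\int_0^{x'}g_\lambda=t$. This cap is not admissible, because $Q(G_\lambda)=x'<\tilde Q_n$. Also $\int_0^xg_\lambda<t\le\int_0^x\hat h$, so its last piece starts before $x$. Lemma 2 applies.

In both cases, write $g=g_\lambda$.

*Step 2: construct an alternative.* Let $\xi=\sup\{v\le x:g(v)\le h(v)\}$. On $[0,\xi)$ we have $g\le h(\xi)\le U$, and on $(\xi,x]$ we have $h<g$. The hazard equal to $g$ on $[0,\xi)$ and to $h$ afterwards is therefore non-decreasing. Its integral over $[0,x]$ is less than $t$.

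Replace its initial zero value by a sufficiently small positive constant. This preserves both properties, gives a member of $\mathcal H$, and does not increase the integral in (3).

Call a piece *relevant* if it starts before $x$ and has height at most $U$. Every piece meeting $[0,\xi)$ is relevant. With $z=(h\wedge U)/g$, formula (3) gives
$$nI^r_F(x)\le n\Lambda_F(Z_1)+\sum_{\text{relevant pieces }\mathcal P}n\int_{\mathcal P\cap[0,x)}\psi(z)\,dG_\lambda.\tag{11}$$

*Step 3: attach weights.* To each relevant piece, of height $\mu$, we attach an interval $[a,b)$ and a weight function $\omega$ with values in $(0,1]$. For a bounded piece, take the piece itself and $\omega=1$. If the last piece is relevant, take $[a,b)$ from Lemma 2 and $\omega=Y(b)/Y$.

Since $\int_0^xg<t$, Lemmas 1 and 2 give, for all $c\in[a,b]$,
$$\mu\int_a^cY\le\#[a,c),\qquad nG_\lambda[a,c\wedge x)\le\kappa\,\#[a,c),\tag{12}$$
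$$\sum_{Z_i\in[c,b)}\omega(Z_i)\le\mu\int_c^b\omega Y,\qquad nG_\lambda[c,b\wedge x)\le\kappa\mu\int_c^b\omega Y.\tag{13}$$
For a bounded piece, the first part of (13) comes from subtracting the inequality in Lemma 1(a) from its equality case.

*Step 4: bound the likelihood ratio.* Write $z_-=z\wedge1$ and $z_+=z\vee1$. Set $\rho=z_-^{-1}z_+^{-\omega}$ on the attached intervals, $\rho=0$ on $[0,Z_1)$, and $\rho=1$ elsewhere.

Consider one attached interval. Where $z<1$, we have $h<\mu\le U$ and $(1-\rho)h=-(1-z)\mu$. Where $z\ge1$, concavity gives $1-z^{-\omega}\ge\omega(1-1/z)$, so $(1-\rho)h\ge\omega(z-1)\mu$. With sums taken over the observations in $[a,b)$, the contribution of this interval to $\ell(\rho)$ is at least
$$\Big[-\sum\log z_--\mu\int_a^b(1-z_-)Y\Big]+\Big[\mu\int_a^b(z_+-1)\omega Y-\sum\omega\log z_+\Big].$$

The function $z$ is non-decreasing on $[a,b)$. Apply the first part of (12) to $1-z_-$, and the first part of (13) to $\log z_+$. Then apply the second parts to $\psi(z_-)$ and $\psi(z_+)$, respectively. The contribution is at least
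$$\sum\psi(z_-)+\mu\int_a^b\psi(z_+)\,\omega Y\ \ge\ \frac n\kappa\int_{[a,b\wedge x)}\psi(z)\,dG_\lambda.$$
The interval $[0,Z_1)$ contributes $n\Lambda_F(Z_1)$. Summing, and using (11) and $\kappa\ge1$, gives $\kappa\ell(\rho)\ge nI^r_F(x)$.

*Step 5: bound the variation.* The function $\log(\rho\vee n^{-1})$ takes values in $[-\log n,\log(U/L)]$, an interval of length $V$. The set $[0,Z_1)$ and the relevant bounded pieces form an initial interval, on which this function equals
$$\max\{\log(g\vee(L/n))-\log(h\wedge U),\,-\log n\}.$$
Its variation there is at most $2V$. On the interval from Lemma 2 it is non-increasing, because $z$ and $\omega$ are non-decreasing. Afterwards it is zero. That interval and the two junctions each add at most $V$, so the total is at most $5V$. ∎

### A.8 Proof of Theorem 3

We first show that $I^l_F$ is continuous on $(0,\infty)$. It is non-increasing, and it is finite by Proposition 2.

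Fix $M>0$ and $\theta>1$. Let $G\in\mathcal H$ have hazard $g$ and satisfy $\mathrm{KL}(G\|F)\le M$. Let $G'$ have hazard $\theta g$. Since $\phi(\theta g,h)\le\theta\phi(g,h)+\theta g\log\theta$, formula (3) gives
$$\mathrm{KL}(G'\|F)\le\theta\,\mathrm{KL}(G\|F)+\log\theta.$$
The interval $[Q(G'),Q(G)]$ has $G$-mass $e^{-t/\theta}-e^{-t}$. By (4), its $F$-mass is bounded below independently of $G$. Since the distribution function $F$ is uniformly continuous, its length is at least some $\delta>0$ that does not depend on $G$. Hence
$$I^l_F(x-\delta)\le\theta I^l_F(x)+\log\theta\qquad\text{whenever }I^l_F(x)<M.$$
Taking $\theta$ close to $1$ proves continuity.

Theorem 1 now shows that $\tilde Q_n$ has right exponent at least $I^r_F(x)/\kappa$. It has left exponent at least $I^l_F(x+t/U)/\kappa$ for every $U\ge L$. Letting $U\to\infty$ gives efficiency at least $1/\kappa$.

Theorem 2 with $\alpha=\beta$ and $d=t$ gives $\eta^\star(\tau)\le1/\chi(t)$. For $\tau\le\tau_*$ we have $\kappa=\chi(t)=\tau(1+t)/t$, so the two bounds agree. ∎

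## Appendix B. Bandits Proof

Give each arm an infinite i.i.d. sequence of rewards. Let $T_{i,p}$ be the estimate from the first $n_p$ rewards of arm $i$.

**Part (a).** Fix $p,a,B,x$ in (2). Suppose that $T_{a,j}<x<T_{i,j}$ for all $i\in B$ and $j\le p$. During these phases, all of $B$ survives as long as $a$ does. Since only $|B|$ arms survive phase $p$, arm $a$ is eliminated.

For arm $a$, take any $G\in\mathcal H$ with $Q(G)<x$. By consistency, its part of this event has $G$-probability tending to one. By (5), its probability under $F_a$ is at least $\exp(-n_pI^l_{F_a}(x)-o(N))$. The arms in $B$ are treated in the same way. Multiplying these probabilities and optimising proves (a).

**Part (b).** An error implies that, for some $p,a,B$ in (2), $T_{i,p}\ge T_{a,p}$ for all $i\in B$. Fix such a triple, and let $\Phi(x)$ be the expression in braces in (2).

Take a grid $0<x_1<\dots<x_k$ with all true quantiles in $(x_2,x_{k-1})$. Given $\epsilon>0$, the continuity proved in A.8 lets us refine it until $I^l_{F_a}(x_{j-1})-I^l_{F_a}(x_{j+1})\le\epsilon$ for all $2\le j<k$. There are three cases, with exponents normalised by $n_p$.

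- If $T_{a,p}<x_2$, the exponent is at least $\eta I^l_{F_a}(x_2)=\eta\Phi(x_2)$.
- If $x_j\le T_{a,p}<x_{j+1}$ with $2\le j<k$, every estimate in $B$ exceeds $x_{j-1}$. By independence, the exponent is at least $\eta(\Phi(x_{j-1})-\epsilon)$.
- If $T_{a,p}\ge x_k$, every estimate in $B$ exceeds $x_{k-1}$. The exponent is at least $\eta\Phi(x_{k-1})$.

A finite union bound, followed by $\epsilon\to0$, proves (b).

**Part (c).** Apply Proposition 3 with $\alpha=\beta=\eta$ and $d=t$. Call the resulting pair $F^{(1)},F^{(2)}$, and put $I_1=I^l_{F^{(1)}}(x)$ and $I_2=I^r_{F^{(2)}}(x')$. Choose $C$ with $w_1C\ge w_J\max(I_1,I_2)$. By (4), there is $\delta\in(0,x')$ with $I^l_{F^{(1)}}(\delta)\ge C$.

Call an arm *pinned* in $(u,v)$ if its quantile lies there and both $I^l(u)\ge C$ and $I^r(v)\ge C$. By (4), any IHR distribution with enough mass in $(u,v)$ is pinned.

Pin arms $2,\dots,m$ in $(x,x+1)$, arm $m+1$ in $(x',x)$, and any later arms in $(\delta/2,\delta)$. In instance $\nu^j$, give arm $1$ the distribution $F^{(j)}$. The optimal sets are $\{1,\dots,m\}$ for $\nu^1$ and $\{2,\dots,m+1\}$ for $\nu^2$.

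We claim that $\Gamma(\nu^j)\ge w_JI_j$. By the choice of $C$, it suffices to consider $p,a,B$ and a threshold $x_0$ with $\Phi(x_0)<C$.

- In $\nu^1$, the set $B$ contains a suboptimal arm, which forces $x_0<x$. This in turn forces $a=1$. If $p<J$, then $B$ contains an arm beyond $m+1$, so $x_0<\delta$ and $\Phi(x_0)\ge C$. Hence $p=J$ and $\Phi(x_0)\ge I_1$.
- In $\nu^2$, the term for $a$ forces $x_0>x'$, so $B$ contains no arm beyond $m+1$. Hence $|B|=m$, $p=J$ and $1\in B$. Thus $\Phi(x_0)\ge I_2$.

Now run the policy with $P$ on arm $1$. The two optimal sets differ. So for some $j$ and infinitely many $N$, the output differs from the optimal set of $\nu^j$ with probability at least $1/2$. The policy uses at most $n_J$ rewards from arm $1$. By (5), on $\nu^j$,
$$\liminf_N-\frac1N\log e_N\le w_J\,\mathrm{KL}(P\|F^{(j)})<\eta\,w_JI_j\le\eta\,\Gamma(\nu^j).\qquad∎$$
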